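# The Price of Symmetry in Log-Concave Randomized Smoothing over Multiplicative Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Muravev and Petiushko smooth classifiers with the skewed Rayleigh distribution and suggest that asymmetric noise gives certificates that symmetric noise cannot match. We determine the order of this advantage for noise that is log-concave in the logarithms of the $n$ parameters, and for certificates computed from a top-class probability $p\ge0.9$. The symmetric competitor may have any shape and any centre. Let $\lambda=\log\frac1{1-p}$. On a given bounded convex decision region the largest possible gain is $\Theta(\min\{n,\lambda\})$. A single symmetric noise serves all convex regions with a loss of $O(\lambda)$. The gain of Rayleigh noise, maximized over $n$, is $\Theta(\lambda/\log\lambda)$ as $p\to1$, so it is not extremal. Finally, for fixed $p$ we construct a non-convex region on which a log-concave noise certifies a Euclidean radius $\Omega(\sqrt n)$ times larger than any symmetric noise does.

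## 1 Introduction

Randomized smoothing [Cohen et al., 2019] turns an arbitrary classifier into one with provable robustness, and it extends to parameterized transformations of the input [Fischer et al., 2020; Li et al., 2021]. The noise is usually symmetric. Muravev and Petiushko [2022] used Rayleigh noise for multiplicative parameters and found that it beats Gaussian, Laplace and uniform noise for small gamma factors. They attributed this to asymmetry and proposed a search for better asymmetric distributions, with multidimensional perturbations as one motivation.

How much can such a search gain? A comparison with a few symmetric families cannot answer this, since the competitor could be reshaped or recentred. Geometry suggests a gain that grows with the dimension: a simplex in $\mathbb R^n$ must be enlarged $n$ times to contain a translate of its reflection. We show that on convex decision regions the gain stops growing once $n$ exceeds $\lambda=\log\frac1{1-p}$. A certificate obtained from $N$ samples has $\lambda\le\log N+O(1)$, so asymmetry is then worth at most a factor $O(\log N)$.

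Our contributions, for log-concave noise and $p\ge0.9$, are:

- Matching bounds $\Theta(\min\{n,\lambda\})$ on the gain over all symmetric noises on a bounded convex region (Theorem 1). A single symmetric noise loses only $O(\lambda)$ on all convex regions at once (Theorem 2).
- The order $\lambda/\log\lambda$, as $p\to1$, of the largest gain of Rayleigh smoothing on bounded convex regions (Theorem 4).
- A non-convex region on which the gain in Euclidean radius has order $\sqrt n$ for fixed $p$. This order is the largest possible if the competitor may certify at level $2p-1$ (Theorem 5).

The main tool is a symmetrization theorem for arbitrary distributions with a finite mean (Theorem 3).

## 2 Background

Let $\psi_\beta$, $\beta\in(0,\infty)^n$, satisfy $\psi_\beta\circ\psi_\gamma=\psi_{\beta\cdot\gamma}$. Thus we work in the idealized setting of Muravev and Petiushko, without rounding. Fix a base classifier $f$, an input $x$ and its class $c_A$. The *decision region* is
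$$T=\{t\in\mathbb R^n: f(\psi_{e^t}(x))=c_A\}.$$
Every Borel set arises in this way, for instance when each of $n$ pixels has its own gamma factor.

The *noise* $\mu$ is the law of $X=\log\beta$, and $\mu_v$ is the law of $X+v$. The class $c_A$ has probability $\mu(T)$ on the clean input and $\mu_v(T)$ after the attack $\gamma=e^v$. If all we know is $\mu(T)\ge p$, the largest valid certificate is
$$\Omega_p(\mu)=\{v:\ \mu_v(A)>\tfrac12\text{ for every Borel }A\text{ with }\mu(A)\ge p\}.$$
This is the Neyman–Pearson certificate with $\underline{p_A}=p$ and $\overline{p_B}=1-p$. Let $r_p(\mu)$ be the supremum of the radii of origin-centred Euclidean balls contained in it.

A noise is *log-concave* if it has a log-concave density. All the distributions tested by Muravev and Petiushko are log-concave in these coordinates. A noise is *symmetric* if $X-a$ and $a-X$ have the same law for some centre $a$. Symmetric competitors need not be log-concave.

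Throughout,
$$0.9\le p<1,\qquad \eta=1-p,\qquad\lambda=\log(1/\eta).$$
With $N$ samples and mistake probability $\alpha$, the Clopper–Pearson bound is at most $\alpha^{1/N}$, so $\lambda\le\log\frac N{1-\alpha}$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3 The price of symmetry

**Definition.** The *price of symmetry* $\mathcal P(\mu,p)$ is the infimum of all $\kappa>0$ with the following property. For every convex body $T$ with $\mu(T)\ge p$, some symmetric noise $\nu$ satisfies
$$\nu(T)\ge p,\qquad\Omega_p(\nu)\supset\kappa^{-1}\Omega_p(\mu).$$
Let $\mathcal P_n(p)$ be the supremum of $\mathcal P(\mu,p)$ over log-concave $\mu$ on $\mathbb R^n$.

Whole certified regions are compared, so an upper bound on the price applies to every threat set, including one-sided ones.

**Theorem 1.** *For all $n\ge1$ and $0.9\le p<1$,*
$$\tfrac16\min\{n,\lambda\}\le\mathcal P_n(p)\le\min\{3(n+1),\,4\lambda\}.$$
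*For fixed $n$ we have $\mathcal P_n(p)\to n+1$ as $p\to1$. Moreover,*
$$\lambda-\log2\le\sup_n\mathcal P_n(p)\le2\lambda+C.$$

Here the competitor may depend on the decision region. A deployed classifier uses the same noise for all inputs, and the dimension-free bound survives this restriction.

**Theorem 2.** *For every log-concave $\mu$ there is one symmetric $\nu$ such that*

1. *$\nu(T)\ge\mu(T)$ for every closed convex $T$ with $\mu(T)\ge0.9$;*
2. *$\Omega_p(\nu)\supset(C\lambda)^{-1}\Omega_p(\mu)$ for every $0.9\le p<1$.*

*The order $\lambda$ is optimal here already for $n=1$.*

The obvious way to symmetrize is to take the difference $X-X'$ of two independent copies. To be sure that it fits into $T$, one has to shrink it $n+1$ times. The next theorem avoids this loss. With $\mathrm{TV}$ denoting total variation distance, put
$$\tau_\mu(v)=\sup_{t>0}\frac{\mathrm{TV}(\mu,\mu_{tv})}t,\qquad \tau^{(2)}_\mu(v)=\tau_{\mu\otimes\mu}(v,-v)\le2\tau_\mu(v).$$
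Directly from the definitions,
$$\tau_\mu(v)<p-\tfrac12\quad\Longrightarrow\quad v\in\Omega_p(\mu).\tag{1}$$
Write $\nu\preceq\mu$ (the convex order) if $\int V\,d\nu\le\int V\,d\mu$ for every nonnegative convex Lipschitz function $V$.

**Theorem 3.** *Let $\mu$ be any probability measure on $\mathbb R^n$ with a finite first moment. There is a probability measure $\nu$, symmetric about the mean of $\mu$, such that*
$$\nu\preceq\mu\qquad\text{and}\qquad\tau_\nu(v)\le\tau_\mu^{(2)}(v)\quad\text{for all }v.$$

Taking $V=\operatorname{dist}(\cdot,T)$ shows that $\nu$ is supported in every closed convex set $T$ that supports $\mu$. Theorem 3 is proved in Appendix B, and the other theorems in Appendix A.

## 4 Examples

### 4.1 One-sided noise

The lower bounds in Theorem 1 come from independent exponential coordinates, with a simplex as the decision region. Up to a reflection, this noise draws each $\beta_i$ uniformly from $(0,1)$. It certifies one-sided shifts up to $\lambda-\log2$ along every axis. A symmetric noise needs room on both sides of its centre, and for $n\ge\lambda$ the simplex leaves only $O(1)$ room along some axis.

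### 4.2 Rayleigh noise

**Theorem 4.** *Let $\mathcal R_n$ be the law of $(\log\beta_1,\dots,\log\beta_n)$ for independent Rayleigh variables $\beta_i$. There is an absolute $p_0<1$ such that, for $p_0\le p<1$,*
$$c\,\frac\lambda{\log\lambda}\le\sup_n\mathcal P(\mathcal R_n,p)\le C\,\frac\lambda{\log\lambda}.$$
*The lower bound holds at $n=\lceil\lambda\rceil$.*

Rayleigh smoothing can therefore beat all symmetric noises by an unbounded factor, which supports the suggestion of Muravev and Petiushko. Its gain falls short of the largest possible one by a factor of order $\log\lambda$.

### 4.3 Non-convex regions

**Theorem 5.** *Fix $0.9\le p<1$.*

*(a) For all sufficiently large $n$ there are a log-concave $\mu$ and a closed $T\subset\mathbb R^n$ with $\mu(T)\ge p$ and $r_p(\mu)\ge0.1$ such that*
$$r_{p'}(\nu)\le C\lambda/\sqrt n$$
*for every symmetric $\nu$ and every level $p'$ with $\frac12<p'\le\nu(T)$.*

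*(b) For every log-concave $\mu$ and Borel $T$ with $\mu(T)\ge p$, some symmetric $\nu$ satisfies*
$$\nu(T)\ge2p-1,\qquad r_{2p-1}(\nu)\ge\frac{r_p(\mu)}{13\lambda\sqrt n}.$$

In (a) the threat set is a ball, so the gain does not come from one-sided attacks. The region is part of a layer around a paraboloid. Every symmetric subset of it has its centre far from the axis, which forces the subset into a thin slab.

## 5 Further research

Theorem 1 leaves the constant in front of $\lambda$ between 1 and 2. We do not know whether the price on convex regions is bounded by an absolute constant when only symmetric threat sets are compared. We also do not know the price when the asymmetric noise is not log-concave. Theorem 3 is an existence result, and an efficient sampler would be needed to use it in practice.

Our theorems compare certificates for a fixed base classifier. They do not compare the actual robustness of trained networks.

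## 6 Related work

The closest work is that of Muravev and Petiushko [2022], whose comparison with symmetric noise is experimental and concerns one parameter. Li et al. [2021] already used one-sided exponential noise and its logarithmic certificate. Blum et al. [2020], Kumar et al. [2020] and Yang et al. [2020] bound the noise magnitude needed to certify $\ell_p$-balls. Yang et al. also derive certificates from infinitesimal shifts. Anisotropic Gaussian noise [Hong and Hong, 2022] is symmetric in our sense. We know of no earlier determination of the gain over all symmetric noises.

Theorem 3 resembles the inequality $|K\cap-K|\ge2^{-n}|K|$ for centred convex bodies [Milman and Pajor, 2000], with stability under shifts in place of volume. Its proof borrows three ideas:

- averaging over translates [Lieb, 1983];
- proving convexity of a ground state energy by Prékopa's theorem [Brascamp and Lieb, 1976];
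- a nonlinear power iteration [Boyd, 1974].

Faifman and Polterovich [2026], following Schmuckenschläger, combine translates with Brunn–Minkowski inequalities to bound eigenvalues and Cheeger constants of intersections of symmetric bodies. Regular minorants in the convex order are studied in [arXiv:2612.43060]. Our application needs a minorant that is symmetric and controls every direction at once.

## 7 Conclusion

For log-concave noise on convex decision regions and $p\ge0.9$, asymmetry enlarges certificates by at most a factor logarithmic in the sample budget, whatever the number of parameters. With enough parameters, one-sided exponential noise attains this order, and Rayleigh noise nearly does. On non-convex regions the gain can grow polynomially with the dimension.

## Appendix

### A Proofs

We use three known results.

**(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [Prékopa, 1973].

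**(F2)** A real log-concave $\xi$ with mean 0 and variance 1 has density at most 1. It satisfies $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(|\xi|>t)\le e^{1-t}$ [Lovász and Vempala, 2007, Section 5].

**(F3)** There is an absolute $C_0$ such that $\mathbb E|F(X)-\operatorname{med}F(X)|\le C_0\,\mathbb E|\nabla F(X)|$ for all isotropic log-concave $X$ and Lipschitz $F$. This is the Cheeger form of the KLS theorem [Bizeul et al., 2026, Theorem 1.1]. See [Klartag, 2023, (1.4)] for its equivalence with the Poincaré form.

Only Theorem 2 needs (F3) in full. Theorem 4 uses it for product measures, where it is classical [Bobkov and Houdré, 1997].

We also use elementary properties of $\tau_\mu(v)$. It is a possibly infinite seminorm in $v$. It is convex and weakly lower semicontinuous in $\mu$, and convolution does not increase it. If $\mu$ has a density $\rho$, then $t\mapsto\mathrm{TV}(\mu,\mu_{tv})$ is continuous and subadditive, so the supremum defining $\tau$ is the limit as $t\downarrow0$. For locally Lipschitz $\rho$ it equals $\frac12\int|\partial_v\rho|$.

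Put
$$s=\log\frac1{2\eta},\qquad\Lambda=s-2\log(\tfrac12-\eta).$$
Since $\eta\le0.1$, we have $1<\Lambda\le\lambda+\log3.125<1.5\lambda$.

**Proof of Theorem 1.** Let $\mu$ be log-concave and $T$ a convex body with $\mu(T)\ge p$. Let $\bar\mu$ be $\mu$ conditioned on $T$.

*1) The bound in terms of $\lambda$.* Theorem 3 applied to $\bar\mu$ gives a symmetric $\nu$ supported in $T$. By Lemma 6 below, $\tau_\nu(v)\le\Lambda$ for all $v\in\Omega_p(\mu)$. By (1), the price is at most $\Lambda/(\frac12-\eta)$. This is less than $4\lambda$ and at most $2\lambda+C$.

*2) The bound in terms of $n$.* Let $m$ be the centroid of $T$. Minkowski's inclusion $m-T\subset n(T-m)$ gives $T-T\subset(n+1)(T-m)$. For independent $X,X'\sim\bar\mu$, the law $\nu$ of
$$m+\frac{X-X'}{n+1}$$
is therefore symmetric and supported in $T$.

Let $v\in\Omega_p(\mu)$ and $0<\theta<1$. By Lemma 6, the measures $e^{\theta s}\bar\mu$ and $\bar\mu_{\theta v}$ have a common minorant of mass at least $(\frac12-\eta)^\theta$. Convolution and affine maps preserve this property. Hence $\nu(A)\ge p$ implies
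$$\nu_{\theta v/(n+1)}(A)\ge(\tfrac12-\eta)^\theta-e^{\theta s}\eta=(\tfrac12-\eta)^\theta-\tfrac12(2\eta)^{1-\theta}.$$
For $\theta=1/3$ this is at least $0.4^{1/3}-\frac12\,0.2^{2/3}>\frac12$, so the price is at most $3(n+1)$. For any fixed $\theta<1$ it tends to $2^{-\theta}>\frac12$ as $p\to1$. Thus $\limsup_{p\to1}\mathcal P_n(p)\le n+1$.

*3) The lower bounds.* Let $\Delta_\ell=\{x\ge0:\sum x_i\le\ell\}$. Suppose that $\mu(\Delta_\ell)\ge p$ and that the density of $\mu$ satisfies
$$\rho(x-te_i)\le e^t\rho(x)\qquad\text{for all }x,\ i\text{ and }t\ge0.\tag{2}$$
Then $te_i\in\Omega_p(\mu)$ for $0\le t<s$.

Let $\nu$ be symmetric about $a$, with $\nu(\Delta_\ell)\ge p$ and $re_i\in\Omega_p(\nu)$ for all $i$. Lemma 7 below gives $a\pm re_i\in\Delta_\ell$. Thus $a_i\ge r$ and $r+\sum a_i\le\ell$, so $r\le\ell/(n+1)$. It follows that
$$\mathcal P(\mu,p)\ge(n+1)s/\ell.\tag{3}$$

Independent standard exponentials satisfy (2). Their sum exceeds $n+\sqrt{2n\lambda}+\lambda$ with probability at most $e^{-\lambda}$ [Laurent and Massart, 2000, Lemma 1]. Therefore
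$$\mathcal P_n(p)\ge\frac{(n+1)(\lambda-\log2)}{(\sqrt n+\sqrt\lambda)^2}.$$
Since $\lambda-\log2\ge0.69\lambda$, this is at least $\frac16\min\{n,\lambda\}$. It tends to $n+1$ as $\lambda\to\infty$ and to $\lambda-\log2$ as $n\to\infty$. ∎

**Lemma 6.** *Let $\mu$ be log-concave, and let $T$ be closed and convex with $\mu(T)\ge p$; the case $T=\mathbb R^n$ is allowed. Let $\bar\mu=\mu(\cdot\mid T)$ have density $\bar\rho$. For $v\in\Omega_p(\mu)$ and $0<\theta\le1$,*
$$\int\min\{e^{\theta s}\bar\rho(x),\bar\rho(x-\theta v)\}\,dx\ge(\tfrac12-\eta)^\theta,\qquad\tau^{(2)}_{\bar\mu}(v)\le\Lambda.$$

*Proof.* Let $\rho$ be the density of $\mu$, let $\rho_v=\rho(\cdot-v)$, and let $t$ be a $p$-quantile of $\rho_v/\rho$ under $\mu$. Since $\mu$ has no atoms, there is a set $A$ with $\mu(A)=p$ such that $\rho_v\le t\rho$ on $A$ and $\rho_v\ge t\rho$ off $A$. Then
$$1\ge\int\min\{t\rho,\rho_v\}=\mu_v(A)+t\eta>\tfrac12+t\eta.$$
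In particular $t<e^s$.

Replacing $\rho$ by $\rho1_T$ in both arguments of the minimum decreases the integral by at most $t\eta+\eta$. Normalizing $\rho1_T$ and raising $t$ to $e^s$ can only increase it. This proves the first claim for $\theta=1$. By (F1) the integral in the claim is log-concave in $\theta$, and it equals 1 at $\theta=0$. The claim follows for all $\theta\le1$.

Let $q=\min\{e^{\theta s}\bar\rho,\bar\rho_{\theta v}\}$. Both $\bar\rho\otimes\bar\rho_{\theta v}$ and $\bar\rho_{\theta v}\otimes\bar\rho$ dominate $e^{-\theta s}q\otimes q$, whose mass is at least $e^{-\theta\Lambda}$. Translating the second factor by $-\theta v$ gives
$$\mathrm{TV}(\bar\mu\otimes\bar\mu,\ \bar\mu_{\theta v}\otimes\bar\mu_{-\theta v})\le1-e^{-\theta\Lambda}\le\theta\Lambda.$$
For $\theta>1$ the bound $\theta\Lambda$ is trivial. ∎

**Lemma 7.** *Let $\nu$ be symmetric about $a$, and let $\nu(T)\ge p'>\frac12$. Then $S=(T-a)\cap(a-T)$ is nonempty, and $\Omega_{p'}(\nu)$ lies in its closed convex hull.*

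*Proof.* Translate so that $a=0$. Then $S=-S$ and $\nu(S)\ge2p'-1>0$. If $v$ is outside the closed convex hull, choose $u$ with $b:=\sup_S\langle u,\cdot\rangle<\langle u,v\rangle$. The slab $|\langle u,\cdot\rangle|\le b$ contains $S$. By symmetry, the half-space $A=\{\langle u,\cdot\rangle\le b\}$ has $\nu(A)\ge p'$. But $\nu_v(A)\le\nu\{\langle u,\cdot\rangle<0\}\le\frac12$. ∎

**Proof of Theorem 2.** Translate $\mu$ to have mean zero, and let $Y$ have the law given by Theorem 3. Let $\nu$ be the law of $Y/(1+4C_0)$. Lemma 8 below gives the first property. Lemma 6 with $T=\mathbb R^n$ gives $\tau_\nu\le(1+4C_0)\Lambda$ on $\Omega_p(\mu)$, and (1) gives the second.

For optimality, let $\mu$ be standard exponential on the line, and let a symmetric $\nu$ have the first property. Lemma 7 with $T=[0,\log10]$ shows that the centre $a$ of $\nu$ lies in this interval. With $T=[0,\infty)$ it shows that $\Omega_p(\nu)\subset[-a,a]$. On the other hand, $\Omega_p(\mu)\supset[0,s)$. ∎

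**Lemma 8.** *Let $X$ be log-concave with mean zero, and let $Y\preceq X$. If $T$ is closed and convex and $\mathbb P(X\in T)\ge0.9$, then $\mathbb P(Y\in(1+4C_0)T)\ge\mathbb P(X\in T)$.*

*Proof.* After a linear map, $X$ is isotropic. Let $B$ be the unit ball. By (F2), a half-space $\{\langle u,\cdot\rangle\le\frac14\}$ with $|u|=1$ has probability at most $1-\frac1e+\frac14<0.9$. By separation, $T\supset B/4$, and so $(1+4C_0)T\supset T+C_0B$.

The function $F=\operatorname{dist}(\cdot,T)$ has median zero under the law of $X$, and $|\nabla F|\le1_{T^c}$ almost everywhere. By Markov's inequality and (F3),
$$\mathbb P(F(Y)>C_0)\le\mathbb EF(Y)/C_0\le\mathbb EF(X)/C_0\le\mathbb P(X\notin T).\qquad∎$$

**Proof of Theorem 4.** The price is invariant under invertible affine maps. We may therefore use independent coordinates $U_i$ that are logarithms of standard exponentials, with density $e^{u-e^u}$.

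*1) Lower bound.* Put $b=\log\log(2n/\eta)$ and $z=n\log\pi+2\log(2/\eta)$. A union bound gives $\mathbb P(\max U_i>b)\le\eta/2$. Since $\mathbb Ee^{-U_i/2}=\sqrt\pi$, Markov's inequality gives $\mathbb P(\sum U_i<-z)\le\eta/2$.

The vector $(b-U_i)_i$ thus lies in $\Delta_{nb+z}$ with probability at least $p$, and its density satisfies (2). For $n=\lceil\lambda\rceil$ we have $nb+z\le n(\log\lambda+C)$. Now apply (3).

*2) Upper bound.* Let $\bar U=U-\mathbb EU$, and let $\sigma^2=\operatorname{Var}U_1$. For nonzero $v\in\Omega_p(\bar U)$, the projection $\xi=\langle\bar U,v\rangle/(\sigma|v|)$ is log-concave with variance 1. By (F2), $\mathbb P(\xi\le\lambda+1)\ge p$, so
$$\mathbb P(\xi\le\lambda+1-|v|/\sigma)>\tfrac12.$$
Cantelli's inequality gives $\mathbb P(\xi\le-1)\le\frac12$. Hence $|v|\le\sigma(\lambda+2)$.

Let $Y$ have independent coordinates with density proportional to $e^{-\cosh y}$. Then
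$$\mathrm{KL}(Y+v\,\|\,Y)=\mathbb E\cosh Y_1\cdot\sum_i(\cosh v_i-1)\le Ce^{|v|}.$$
If $v\notin\Omega_p(Y)$, some event has probability at most $\eta$ for $Y$ and at least $\frac12$ for $Y+v$. The divergence is then at least $\lambda/2-\log2$. Hence $r_p(Y)\ge\log\lambda-C$ for large $\lambda$.

For $t\ge0$ and $0<\delta\le\frac12$,
$$\mathbb E(\pm\bar U_1-t)_+\ge\mathbb P(\pm\bar U_1>t+1)\ge e^{-Ce^t},$$
$$\mathbb E(\delta Y_1-t)_+\le C\delta e^{-\cosh(t/\delta)}\le C\delta e^{-e^{2t}/2}.$$
The second line uses $\cosh(a+y)\ge\cosh a+\cosh y-1$ for $a,y\ge0$. For a small absolute $\delta$, the second expectation is at most the first for all $t\ge0$ and both signs. Both variables have mean zero, so $\delta Y_1\preceq\bar U_1$. Replacing one coordinate at a time gives $\delta Y\preceq\bar U$.

By Lemma 8, the symmetric noise $\mathbb EU+\delta Y/(1+4C_0)$ gives probability at least $p$ to every convex body to which $U$ does. For large $\lambda$ it certifies a ball of radius $c\log\lambda$, while $\Omega_p(U)$ lies in a ball of radius $C\lambda$. ∎

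**Proof of Theorem 5.** *(a)* Let $k=n-1$. Let $R$ have density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $r\ge0$. Its mean is $m=\sqrt{8/\pi}$, its variance is $3-8/\pi<\frac12$, and its Fisher information is $\mathbb E(2/R-R)^2=3$.

Let $X\in\mathbb R^k$ have independent coordinates distributed as $R-m$, and let $E$ be an independent standard exponential. Define $\mu$ as the law of $(X,\ |X|^2/2+E)$. Its density at $(x,z)$ is proportional to
$$e^{-z}\,1\{z\ge|x|^2/2\}\prod_i(x_i+m)_+^2\,e^{-mx_i},$$
which is log-concave.

In the coordinates $(X,E)$, a shift by $(v,w)$ adds $v$ to $X$ and adds $w-\langle X,v\rangle-|v|^2/2$ to $E$. Shifting $E$ by $t$ changes its law by at most $|t|$ in total variation. For $|(v,w)|\le0.1$ this gives
$$\mathrm{TV}(\mu,\mu_{(v,w)})\le\tfrac{\sqrt3}2|v|+|w|+\tfrac1{\sqrt2}|v|+\tfrac12|v|^2<0.4.$$
Thus $r_p(\mu)\ge0.1$.

The function $\zeta(t)=\operatorname{sign}(t)(|t|-m)_+$ is odd and 1-Lipschitz. Since $X_1\ge-m$ and $X_1$ is unbounded above, $c_1:=\frac12\mathbb E\zeta(X_1)$ is positive. With $L=\log(2/\eta)$, set
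$$T=\Big\{(x,z):\ 0\le z-\tfrac12|x|^2\le L,\quad\sum_i\zeta(x_i)\ge c_1k\Big\}.$$
The first condition fails with probability $\eta/2$. By the law of large numbers, $\mu(T)\ge p$ for large $n$.

Let $\nu$ be symmetric about $(a,b)$, and suppose both points $(a,b)\pm(y,u)$ lie in $T$. Adding their second conditions gives
$$2c_1k\le\sum_i\big(\zeta(y_i+a_i)-\zeta(y_i-a_i)\big)\le2\|a\|_1,$$
so $|a|\ge c_1\sqrt k$. Subtracting their first conditions gives $|u-\langle a,y\rangle|\le L/2$. The nonempty set $S$ of Lemma 7 therefore lies in a slab of half-width at most $L/(2c_1\sqrt k)$. So does $\Omega_{p'}(\nu)$.

*(b)* We may assume $r=r_p(\mu)>0$. Take independent $X,X'\sim\mu$, put $H=(X+X')/2$, and let $\nu^a$ be the law of $X$ given $H=a$. It is symmetric about $a$, and $\mathbb E\nu^H(T^c)\le\eta$.

A shift of $(X,X')$ by $(v,-v)$ preserves $H$. Hence
$$\mathbb E\,\mathrm{TV}(\nu^H,\nu^H_v)=\mathrm{TV}(\mu\otimes\mu,\ \mu_v\otimes\mu_{-v}).$$
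Fatou's lemma and Lemma 6 give $\mathbb E\tau_{\nu^H}(v)\le\Lambda|v|/r$ for every $v$.

For a seminorm $\tau$ and a standard Gaussian vector $W$, Jensen's inequality gives $\sup_{|u|=1}\tau(u)\le\sqrt{\pi/2}\,\mathbb E\tau(W)$. Therefore
$$\mathbb E\sup_{|u|=1}\tau_{\nu^H}(u)\le D:=\sqrt{\pi n/2}\,\Lambda/r.$$
For some $a$ we thus have $\nu^a(T^c)/\eta+\sup_{|u|=1}\tau_{\nu^a}(u)/D\le2$. Then $\nu^a(T)\ge2p-1$, and (1) at level $2p-1$ gives
$$r_{2p-1}(\nu^a)\ge\frac{0.3}{2D}\ge\frac r{13\lambda\sqrt n}.\qquad∎$$

### B Construction of the symmetric noise

Conditioning on the midpoint, as in the last proof, gives symmetric measures that have a random centre and are stable in each direction only on average. To prove Theorem 3 we must fix the centre and handle all directions together.

**Proof of Theorem 3.** Translate so that $\mu$ has mean zero.

*1) Regularization.* It suffices to prove the theorem for $\mu*\mathcal N(0,\delta I)$ for each $\delta>0$. Indeed, the resulting symmetric measures have bounded first moments as $\delta\to0$, so a subsequence converges weakly. Convolution does not increase $\tau^{(2)}$, and lower semicontinuity gives both conclusions for the limit.

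We may thus assume that $\mu$ has a smooth, bounded, positive density $\rho$, that $\tau_\mu$ is finite, and that $\log\rho(x)+|x|^2/(2\delta)$ is convex. The last property holds because this function is the logarithm of a Laplace transform.

*2) Reduction to one inequality.* Let $\mathcal S$ be the convex set of origin-symmetric probability measures with a finite first moment and finite $\tau$. We will prove that, for every nonnegative convex Lipschitz $V$ and all vectors $v_1,\dots,v_m$,
$$\inf_{\nu\in\mathcal S}\Big[\int V\,d\nu+\sum_i\tau_\nu(v_i)\Big]\le\mathcal E:=\int V\,d\mu+\sum_i\tau_\mu^{(2)}(v_i).\tag{4}$$

To see that this suffices, take finitely many functionals of the forms $\int V\,d\nu-\int V\,d\mu$ and $\tau_\nu(v)-\tau^{(2)}_\mu(v)$. They are convex in $\nu$. By (4) and homogeneity, every nonnegative combination of them has infimum at most zero on $\mathcal S$. By finite-dimensional separation, for every $\xi>0$ some $\nu\in\mathcal S$ makes all of them at most $\xi$.

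These constraints are weakly closed, and the one for $V=|x|$ defines a compact set of symmetric probability measures. The finite intersection property gives a measure satisfying all constraints for all $\xi>0$.

In proving (4) we may add a small multiple of $|x|$ to $V$, and add small multiples of the coordinate vectors to the list. So assume that $V\ge c|x|$ and that the $v_i$ span $\mathbb R^n$. From now on, constants may depend on $V$, the $v_i$ and $\delta$.

*3) Averaging over centres.* The set $Z=\sum_i[-v_i/2,v_i/2]$ is a symmetric convex body with support function $h(u)=\frac12\sum_i|\langle u,v_i\rangle|$. Fix $0<\varepsilon<1$, and choose $q>0$ so large that $(2\varepsilon^{-n})^{1/q}\le e^{\varepsilon^2}$. Let $k$ be the uniform probability density on $\varepsilon Z$. Define
$$V_a(y)=\tfrac12\big(V(a+y)+V(a-y)\big),\qquad w_a=e^{-\varepsilon V_a},$$
$$Mg(y)=\Big(\int k(x-y)g(x)^{-q}dx\Big)^{-1/q},\qquad Q(a)=\sup_g\frac{\int w_a\,Mg}{\int g}.$$
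The supremum is over positive continuous integrable $g$. Since $Mg\le k*g$, we have $0<Q\le1$. Lemma 9 below shows that $Q$ is log-concave.

Take independent $X,X'\sim\mu$, and put $H=(X+X')/2$ and $Y=(X-X')/2$. Given $H=a$, the density of $Y$ is $f_a(y)\propto\rho(a+y)\rho(a-y)$. The function $\log f_a(y)+|y|^2/\delta$ is convex, so
$$Mf_a(y)\ge\inf_{z\in\varepsilon Z}f_a(y+z)\ge f_a(y)\exp\big(-\varepsilon h(\nabla\log f_a(y))-C\varepsilon^2\big).$$
By Jensen's inequality,
$$\log Q(a)\ge-\varepsilon\int\big[V_a+h(\nabla\log f_a)\big]f_a-C\varepsilon^2.$$
We have $\mathbb EV_H(Y)=\int V\,d\mu$. Also $\nabla\log f_H(Y)=\nabla\log\rho(X)-\nabla\log\rho(X')$, so
$$\mathbb Eh(\nabla\log f_H(Y))=\sum_i\tau^{(2)}_\mu(v_i).$$
Since $\mathbb EH=0$ and $\log Q$ is concave,
$$\log Q(0)\ge\mathbb E\log Q(H)\ge-\varepsilon\mathcal E-C\varepsilon^2.$$
After increasing $C$, Lemma 9 gives an even, positive, integrable, log-concave $g$ with
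$$\int w_0\,Mg\ge e^{-\varepsilon\mathcal E-C\varepsilon^2}\int g.\tag{5}$$

*4) Extracting the measure.* For $t\ge0$ put
$$\phi(t)=\int w_0(y)\inf_{z\in Z}g(y+tz)\,dy.$$
Let $\nu$ have density $w_0g/\phi(0)$. It is symmetric.

If $z\in(\varepsilon-\varepsilon^2)Z$, then $z+\varepsilon^2Z\subset\varepsilon Z$. By log-concavity, for each $u$ at least one of $g(y+z\pm u)$ is at most $g(y+z)$. Hence $g(y+\cdot)\le g(y+z)$ on a set of $k$-measure at least $\varepsilon^n/2$. By the choice of $q$, this gives $Mg(y)\le e^{\varepsilon^2}g(y+z)$. Together with (5),
$$\phi(\varepsilon-\varepsilon^2)\ge e^{-\varepsilon\mathcal E-C\varepsilon^2}\int g.\tag{6}$$

The function $g$ is locally Lipschitz. At its points of differentiability, $\inf_{z\in Z}g(y+tz)=g(y)-th(\nabla g(y))+o(t)$. Fatou's lemma gives
$$\liminf_{t\downarrow0}\frac{\phi(0)-\phi(t)}t\ge\int w_0\,h(\nabla g).$$
The integrand defining $\phi$ is jointly log-concave in $(t,y)$, so $\phi$ is log-concave by (F1). Consequently, for all $t>0$,
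$$\log\frac{\phi(t)}{\phi(0)}\le-t\int h(\nabla\log g)\,d\nu.\tag{7}$$
Jensen's inequality and the symmetry of $\nu$ give
$$\log\frac{\phi(0)}{\int g}=-\log\int e^{\varepsilon V_0}d\nu\le-\varepsilon\int V\,d\nu.\tag{8}$$
Combining (6)–(8),
$$\int V\,d\nu+(1-\varepsilon)\int h(\nabla\log g)\,d\nu\le\mathcal E+C\varepsilon.$$
Finally, $V_0$ is Lipschitz, so
$$\sum_i\tau_\nu(v_i)=\int h(\nabla\log g-\varepsilon\nabla V_0)\,d\nu\le\int h(\nabla\log g)\,d\nu+C\varepsilon.$$
Thus $\nu\in\mathcal S$, and letting $\varepsilon\to0$ proves (4). ∎

**Lemma 9.** *The function $Q$ is log-concave. For each $a$, the supremum defining $Q(a)$ is unchanged if $g$ is required to be even and log-concave.*

*Proof.* For positive continuous $g$ define
$$R_ag(x)=\Big(\int k(x-y)\,w_a(y)\,Mg(y)^{1+q}\,dy\Big)^{1/(1+q)}.$$
This operator is monotone and homogeneous of degree one. Put $g_0=1$ and $g_{j+1}(a,\cdot)=R_a\,g_j(a,\cdot)$.

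Each $g_j$ is positive, even in $x$, and jointly log-concave in $(a,x)$. Indeed, $M$ preserves joint log-concavity because mixtures of log-convex functions are log-convex. The function $w_a(y)$ is jointly log-concave, so the second integration preserves the property by (F1).

Fix $a$ and omit it from the notation. We compute the growth rate of $g_J(0)=\sup g_J$.

*1) Lower bound.* For positive continuous $f$ and $g$, write $g^{-q}=(fg^{-1-q})^{q/(1+q)}(f^{-q})^{1/(1+q)}$. Hölder's inequality gives
$$Mf(y)\le Mg(y)^{1+q}\int k(x-y)f(x)g(x)^{-1-q}dx.$$
Multiplying by $w$ and integrating gives $\int w\,Mf\le\int f\,(Rg/g)^{1+q}$. So if $Rg\le\theta g$ for some positive continuous $g$, then $Q\le\theta^{1+q}$.

Take $\theta=g_J(0)^{1/J}$ and $\tilde g=\min_{0\le j<J}\theta^{-j}g_j$. Since $\theta^{-J}g_J\le1=g_0$,
$$R\tilde g\le\theta\min_{1\le j\le J}\theta^{-j}g_j\le\theta\tilde g.$$
Hence $Q\le g_J(0)^{(1+q)/J}$ for every $J\ge1$.

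*2) Upper bound.* By Fubini's theorem, $\int(Rg)^{1+q}g^{-q}=\int w\,Mg$. For integrable $g$, Hölder's inequality then gives
$$\Big(\frac{\int Rg}{\int g}\Big)^{1+q}\le\frac{\int w\,Mg}{\int g}.$$
Since $w(y)\le e^{-c\varepsilon|y|}$, the function $g_1$ is integrable, and hence so is every later $g_j$. Put
$$Q_*=\sup_{j\ge1}\frac{\int w\,Mg_j}{\int g_j}\le Q.$$
We have $\sup Rg\le\sup Mg\le\|k\|_\infty\int g$. Therefore, for $J\ge2$,
$$g_J(0)\le\|k\|_\infty\,Q_*^{(J-2)/(1+q)}\int g_1.$$

The two bounds show that $Q_*=Q$, which is the second claim. They also show that
$$Q(a)=\lim_{J\to\infty}g_J(a,0)^{(1+q)/J}.$$
Thus $Q$ is a pointwise limit of log-concave functions, and so it is log-concave. ∎
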